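# Bayesian Analysis of the Sparse Additive Proportional Hazards Model: Minimax Rates, and Exact Constants for Independent Uniform Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive proportional hazards model with right-censored data and $b$ covariates, of which at most $s$ are active. The link function is bounded, its components have Sobolev smoothness $p>1/2$, and $s(n^{1/(2p+1)}+\log b)\le n^{1/2-\alpha}$ for some $\alpha>0$. Under a variance condition on the covariates, we construct an adaptive prior whose partial likelihood posterior contracts at the minimax rate $(sn^{-2p/(2p+1)}+s\log b/n)^{1/2}$. For fixed $b$ this removes the logarithmic factor from the theorem of Kim, Yoo and Kim (2024). For independent uniform covariates and $s\to\infty$, we also determine the exact minimax constant. The squared minimax radius is the maximum, rather than the sum, of Pinsker's smoothing cost and an explicit detection cost. Variable selection is therefore asymptotically free until $\log b$ reaches a sharp threshold of order $n^{1/(2p+1)}$. When one tuning parameter of the prior tends slowly to zero, the posterior mean attains the exact radius. The posterior itself contracts within $\sqrt2$ times this radius, and at the exact radius beyond a second threshold.

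**Keywords:** block prior, partial likelihood, Pinsker constant, posterior contraction rate, sparse additive model.

**MSC2020 subject classifications:** Primary 62G20; secondary 62F15, 62N02.

## 1 Introduction

The proportional hazards model separates the effect of covariates on a survival time from an unspecified baseline hazard $\lambda_0$. In its generalized additive form (GA-PH), the hazard given $z=(z_1,\dots,z_b)$ satisfies

$$\log\lambda(t\mid z)=f(z)+\log\lambda_0(t),\qquad f(z)=\sum_{a=1}^b f_a(z_a).\tag{1}$$

Kim, Yoo and Kim (2024) combine a B-spline prior on $f$ with the Bayesian bootstrap (BB) prior of Kim and Lee (2003) on $\lambda_0$. For fixed $b$ and components with $p$ bounded derivatives, they obtain contraction at the rate $M_n(n/\log n)^{-p/(2p+1)}$ for any $M_n\to\infty$, and they give an adaptive version. This leaves open whether the logarithm is needed, how the rate depends on $b$, and what the best constant is.

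We allow $b$ to grow with $n$, with at most $s$ nonzero components. The link is bounded, and we assume $s(n^{1/(2p+1)}+\log b)\le n^{1/2-\alpha}$. We make two contributions.

(i) We give a prior that uses neither $p$ nor $s$ and whose posterior contracts at the minimax rate with no additional factor. The covariates may be dependent. For fixed $b$, our assumptions are weaker than those of Kim, Yoo and Kim (2024).

(ii) For independent uniform covariates and $s\to\infty$, we show that the squared minimax radius is asymptotically

$$\frac{sK}{n\nu}\max\Big\{\mathsf P_p,\ \mathsf D_p\Big(\frac{\log b}{K}\Big)\Big\}.$$

Here $\nu$ is the probability of observing a failure, $K\asymp n^{1/(2p+1)}$, $\mathsf P_p$ is Pinsker's constant and $\mathsf D_p$ is an explicit function. The posterior mean attains this radius when a tuning parameter of the prior vanishes slowly.

For the Cox model in fixed dimension, frequentist rates are given by Huang (1999) for additive links and by Underwood et al. (2025) for reproducing kernel Hilbert spaces. Bradic and Song (2015) and Honda and Yabe (2017) analyze penalized partial likelihood with many nonparametric components. In sparse additive regression, the minimax rate is known to be the sum of a smoothing term and a selection term (Raskutti et al., 2012; see also Yuan and Zhou, 2016). Yang and Tokdar (2015) attain such rates by a posterior up to logarithms. These results do not identify constants.

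Exact constants are known at the two ends of the range. Pinsker (1980) treats one smooth function, and Horowitz et al. (2006) treat additive regression in fixed dimension. For sparse vectors the constant $2s\log(b/s)$ appears in Donoho et al. (1992) and Su and Candès (2016), and for posteriors in Song (2020). To our knowledge, the constant joining these ends has not been obtained before, even for Gaussian additive regression.

Several of our tools are borrowed. The extremal problem defining $\mathsf D_p$ is a large-deviation form of the one in minimax detection (Ermakov, 1990), whose multichannel versions are studied by Ingster and Lepski (2003) and Gayraud and Ingster (2012). Gao and Zhou (2016) use block priors to remove logarithms. Slowly growing blocks come from sharp adaptive estimation (Efromovich and Pinsker, 1984; Cavalier and Tsybakov, 2001). Adding polynomials to a trigonometric basis is a standard boundary correction (Efromovich, 1999).

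Section 2 describes the model and prior, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2 Model, prior and posterior

### 2.1 Model and data

The data $\mathcal D_n$ consist of $n$ independent copies of $(T,\delta,Z)$, where $T=\min(X,C)$, $\delta=1\{X\le C\}$ and $Z\in[0,1]^b$. The survival time $X$ has hazard (1) with link $f^*$. The censoring time $C$ is independent of $(X,Z)$ and has distribution function $G$. Components of additive functions always integrate to zero, and

$$\|f\|^2=\sum_a\int_0^1f_a^2,\qquad \|f\|_\infty=\sum_a\sup|f_a|.$$

Let $e_{2j-1}(x)=\sqrt2\cos 2\pi jx$ and $e_{2j}(x)=\sqrt2\sin 2\pi jx$. For real $p>1/2$, let $\mathcal W_p(R)$ consist of the mean-zero functions $q+\sum_kc_ke_k$, where $q$ is a polynomial of degree at most $p$ and

$$\sum_k(2\pi\lceil k/2\rceil)^{2p}c_k^2\le R^2 .$$

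For integer $p$, this class contains every mean-zero $F$ with $\int(F^{(p)})^2\le R^2$, periodic or not. To see this, take as periodic part the periodic $p$-fold primitive of $F^{(p)}-\int F^{(p)}$.

The parameter space is

$$\mathcal F_n=\{f:\ f_a\in\mathcal W_p(R)\text{ for all }a,\ \ \#\{a:f_a\ne0\}\le s,\ \ \|f\|_\infty\le A\}.$$

The constants $p$, $R>0$ and $A>0$ are fixed, while $1\le s\le b$ may depend on $n$. After rescaling the covariates, the class $\Theta_p$ of Kim, Yoo and Kim (2024) is contained in such a space with $s=b$.

### 2.2 Prior

Put $m=\lceil\sqrt{\log n}\,\rceil$. Apply the Gram–Schmidt procedure in $L_2[0,1]$ to $1,x,\dots,x^m,e_1,e_2,\dots$, and call the resulting functions $1,\psi_1,\psi_2,\dots$. This basis has the two properties we need.

**Proposition 1.** *(i) There is a universal $C$ such that $\sup|g|\le(Cm)^{m+2}\sqrt N\|g\|$ for all $N\ge1$ and all $g\in\operatorname{span}(\psi_1,\dots,\psi_N)$.*

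*(ii) If $m\ge p$ and $F\in\mathcal W_p(R)$, then $\sum_{k>m}\{\pi(k-m)\}^{2p}\langle F,\psi_k\rangle^2\le R^2$.*

Note that $(Cm)^{m+2}=n^{o(1)}$. Divide the positive integers into blocks $(k_{l-1},k_l]$, where $k_0=0$, $k_1=1$ and $k_{l+1}=\lceil(1+1/m)k_l\rceil$ for $l\ge 1$. Given $\gamma\in(0,1]$, the prior $\pi_n$ draws the components independently as follows.

1. With probability $1-\frac12b^{-1-\gamma}$, set $N_a=0$. Otherwise set $N_a=k_l$ with probability proportional to $e^{-\gamma k_l}$, $l\ge1$.
2. For each block $B\subset[1,N_a]$, independently draw $\sigma_{aB}^2$ uniformly from $\{jn^{-3}:j=0,\dots,n^4\}$.
3. Set $f_a=\sum_{k\le N_a}\beta_{ak}\psi_k$, with independent $\beta_{ak}\sim N(0,\sigma_{aB}^2)$ for $k\in B$.

The prior depends only on $n$, $b$ and $\gamma$.

### 2.3 BB posterior inference

Integrating out the baseline hazard under the BB prior leaves the partial likelihood of Cox (1975); see Kim and Lee (2003). Failure times are almost surely distinct, so

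$$\pi_n(df\mid\mathcal D_n)\propto L_n(f)\,\pi_n(df),\qquad L_n(f)=\prod_{i:\delta_i=1}\frac{e^{f(Z_i)}}{\sum_{j:T_j\ge T_i}e^{f(Z_j)}} .\tag{2}$$

We write $\hat f_n$ for the mean of (2).

## 3 Posterior contraction rates of $f$

We use the following conditions. The functions $G$ and $\lambda_0$ and all the constants are independent of $n$.

**(A1)** $G(\tau)=1$ and $G(\tau-)<1$ for some $\tau\in(0,\infty)$.

**(A2)** There are $h_1,h_2>0$ such that $h_1\|g\|^2\le\operatorname{Var}g(Z)\le h_2\|g\|^2$ for every additive $g$.

**(A3)** $\lambda_0$ is bounded away from zero and infinity on $[0,\tau]$.

**(A4)** $s(n^{1/(2p+1)}+\log b)\le n^{1/2-\alpha}$ for some $\alpha>0$ and all large $n$.

Conditions (A1) and (A3) are also assumed by Kim, Yoo and Kim (2024). They require a joint covariate density between $h_1$ and $h_2$, which implies (A2) because $\operatorname{Var}g(Z)=\min_cE\{g(Z)-c\}^2$. Condition (A4) holds automatically when $b$ is fixed.

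### 3.1 Adaptive contraction at the minimax rate

**Theorem 1.** *Assume (A1)–(A4), and fix $\gamma\in(0,1]$. There is a constant $M$ such that*

$$\sup_{f^*\in\mathcal F_n}E_{f^*}\,\pi_n\Big(\|f-f^*\|^2>M\Big\{sn^{-2p/(2p+1)}+\frac{s\log b}{n}\Big\}\ \Big|\ \mathcal D_n\Big)\to0 .$$

Taking $s=b$ fixed gives the following improvement on the rates in Theorem 1 and Corollary 1 of Kim, Yoo and Kim (2024).

**Corollary 1.** *Assume (A1)–(A3), and fix $b$ and $\gamma$. For every $p>1/2$, $R$ and $A$, the posterior (2) contracts uniformly over $\mathcal F_n$ at a constant multiple of $n^{-p/(2p+1)}$.*

### 3.2 The exact constant

Put $\phi(r)=r-1-\log r$. Call a function $S\ge0$ on $(0,\infty)$ a *profile* if $\int x^{2p}S(x)\,dx\le1$. A profile describes the signal-to-noise ratio of a component as a function of rescaled frequency. Taking suprema over profiles, define

$$\mathsf P_p=\sup\int\frac S{1+S},\qquad \mathsf D_p(\rho)=\sup\Big\{\int S:\ \int\phi(1+S)\le2\rho\Big\}.$$

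The first is the largest cost of smoothing a component that has been found. The second is the largest energy of a component that cannot be found.

**Proposition 2.** *(i) $\mathsf P_p=(2p+1)^{1/(2p+1)}\{p/(p+1)\}^{2p/(2p+1)}$.*

*(ii) $\mathsf D_p$ is continuous, concave and strictly increasing, with $\mathsf D_p(0)=0$ and $2\rho\le\mathsf D_p(\rho)\le2\rho+2p+1$. For $\rho>0$, the supremum is attained at*

$$S=\frac{\omega}{1-\omega},\qquad\omega(x)=c\{1-(x/t)^{2p}\}_+,$$

*where $c\in(0,1)$ and $t>0$ make both constraints equalities.*

Let $\nu=P_{f^*}(\delta=1)$ and $K=(n\nu R^2\pi^{-2p})^{1/(2p+1)}$, and set

$$\epsilon_n^2(f^*)=\frac{sK}{n\nu}\max\Big\{\mathsf P_p,\mathsf D_p\Big(\frac{\log b}K\Big)\Big\},\qquad 
\tilde\epsilon_n^2(f^*)=\frac{sK}{n\nu}\max\Big\{2\mathsf P_p,\mathsf D_p\Big(\frac{\log b}K\Big)\Big\}.$$

These radii depend on $f^*$, $G$ and $\lambda_0$ only through the expected number of failures $n\nu$.

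**Theorem 2.** *Assume (A1), (A3) and (A4), and let $Z$ be uniform on $[0,1]^b$. Suppose that $s\to\infty$, $\gamma\to0$ and $\log(1/\gamma)=o(\log s)$. Then, for every $\eta>0$,*

$$\sup_{f^*\in\mathcal F_n}P_{f^*}\big\{\|\hat f_n-f^*\|>(1+\eta)\epsilon_n(f^*)\big\}\to0,$$

$$\sup_{f^*\in\mathcal F_n}E_{f^*}\,\pi_n\big(\|f-f^*\|>(1+\eta)\tilde\epsilon_n(f^*)\mid\mathcal D_n\big)\to0 .$$

The single choice $\gamma=1/\log\log n$ covers every $p>1/2$, every $R$ and $A$, and all $s\ge\log n$ satisfying (A4). The next theorem shows that $\epsilon_n$ cannot be reduced.

**Theorem 3.** *Assume (A1), (A3) and (A4). Let each covariate be uniform on $[0,1]$, with arbitrary joint law. For every $\eta\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{f^*\in\mathcal F_n}P_{f^*}\big\{\|\hat f-f^*\|>(1-\eta)\epsilon_n(f^*)\big\}>0,$$

*where the infimum is over all estimators, including randomized ones. If the estimator is told the active set, the statement holds with $\mathsf P_p$ in place of the maximum.*

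A posterior draw is a randomized estimator, so Theorem 3 applies to every prior, data-dependent or not. It does not need $s\to\infty$, and hence it also shows that the rate in Theorem 1 is optimal.

Define $0<\rho_p<\rho_p'$ by $\mathsf D_p(\rho_p)=\mathsf P_p$ and $\mathsf D_p(\rho_p')=2\mathsf P_p$. Theorems 2 and 3 then give the following regimes.

**Corollary 2.** *Assume the conditions of Theorem 2.*

*(i) If $\log b\le\rho_pK$, the minimax radius is the same as for a known active set. If $\liminf\log b/K>\rho_p$, it is larger by a factor bounded away from one.*

*(ii) If $\log b\ge\rho_p'K$, the posterior itself contracts at the exact minimax radius.*

*(iii) If $\log b/K\to\infty$, the squared minimax radius is $\{2+o(1)\}\,s\log b/(n\nu)$.*

## 4 Concluding remarks

The maximum arises because each active component is either missed or smoothed, and so never pays both costs.

The exact upper bound needs independent uniform covariates and $s\to\infty$. For dependent covariates or bounded $s$, we obtain the rate but not a matching constant. Theorem 1 uses a fixed $\gamma$, whereas Theorem 2 lets $\gamma$ vanish. When $\log b<\rho_p'K$, we claim exact optimality only for the posterior mean. Condition (A4) comes from a quadratic expansion of the partial likelihood, and we do not know how far it can be relaxed. We have not studied computation.

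## Supplementary Material

### S.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (i) Put $J=\max(N,4m)$, and let $\hat g(l)$ be the complex Fourier coefficients of $g$. The frequencies $|l|\le J$ contribute at most $\sqrt{2J+1}\|g\|$ to $\sup|g|$. For $|l|>J$ only the polynomial part of $g$ contributes, and integration by parts gives
$$\hat g(l)=Q(J/l),\qquad Q(u)=\sum_{r=1}^mc_ru^r.$$

At least $J/2$ integers $l\in(J,2J]$ satisfy $|\hat g(l)|^2\le2\|g\|^2/J$. Choose $m$ of them with gaps at least $J/(4m)$. The corresponding points $J/l$, together with $0$, are $m+1$ nodes in $[0,1]$ with gaps at least $1/(16m)$. Lagrange interpolation gives
$$\sum_r|c_r|\le m(32m)^m(2/J)^{1/2}\|g\|.$$

Each series $\sum_{|l|>J}(J/l)^re^{2\pi ilx}$ is bounded by $CJ$. For $r\ge2$ this follows by summing absolute values. For $r=1$ it follows from the uniform boundedness of the partial sums of $\sum_l\sin(2\pi lx)/l$. The Fourier series of $g$ converges on $(0,1)$, so (i) follows.

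(ii) Write $F=q+\sum c_ke_k$. For every $l\ge1$,
$$\sum_{k\ge l}\langle F,\psi_{m+k}\rangle^2\le\sum_{k\ge l}c_k^2,$$
because the left side is the squared distance from $F$ to $\operatorname{span}(1,\dots,x^m,e_1,\dots,e_{l-1})$. Multiply by $(\pi l)^{2p}-\{\pi(l-1)\}^{2p}$ and sum over $l$. ∎

**Proof of Proposition 2.** Part (i) is Pinsker's calculation. Since $S/(1+S)=\min_\kappa\{\kappa^2S+(1-\kappa)^2\}$,

$$\frac S{1+S}\le(x/t)^{2p}S+\{1-(x/t)^p\}_+^2,\tag{3}$$

with equality at $S=\{(t/x)^p-1\}_+$. This $S$ has $\int x^{2p}S=1$ when $t^{2p+1}=(p+1)(2p+1)/p$. It is therefore a maximizer, with value $tp/(p+1)$.

For (ii), $\phi\{(1-\omega)(1+S)\}\ge0$ gives $\omega S\le\phi(1+S)+\phi(1-\omega)$. Hence, for all $c\in(0,1)$ and $t>0$,

$$S\le(x/t)^{2p}S+c^{-1}\{\phi(1+S)+\phi(1-\omega(x))\},\tag{4}$$

with equality at $S=\omega/(1-\omega)$. For each $c$, choose $t$ so that this $S$ has $\int x^{2p}S=1$. Then $\int\phi(1+S)$ is continuous in $c$. It is of order $c^{2-1/(2p+1)}$ as $c\to0$, and it diverges as $c\to1$ because $2p>1$. Thus it equals $2\rho$ for some $c$. Integrating (4) shows that this $S$ is a maximizer and that

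$$\mathsf D_p(\rho)=t^{-2p}+c^{-1}\Big\{2\rho+\int\phi(1-\omega)\Big\}.\tag{5}$$

The bounds on $\mathsf D_p$ follow from $S=\phi(1+S)+\log(1+S)$ and

$$0\le\log(1+S)\le x^{2p}S+2p\log_+(1/x).\tag{6}$$

The constraints are convex, so $\mathsf D_p$ is concave. It is nondecreasing and unbounded, hence strictly increasing. Taking $t$ large and then $c$ small in (4) gives $\mathsf D_p(0+)=0$. ∎

### S.2 Expansion of the partial likelihood

In Sections S.2–S.4 we fix an arbitrary sequence $f^*\in\mathcal F_n$, which suffices for uniformity. We assume (A1)–(A4) and $1/\gamma=n^{o(1)}$, as is the case in Theorems 1 and 2. Positive constants $c,C$ do not depend on $n$, $f^*$ or $\gamma$. "Whp" means with probability tending to one.

Let $\mathcal A$ be the active set, and put
$$\Delta=s(K+\log b),\qquad\bar x=n^{(1-\alpha)/2}.$$
Then $\nu\asymp1$, $\Delta\le Cn^{1/2-\alpha}$ and $n\epsilon_n^2\asymp\Delta$.

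Let $f^\circ$ be obtained by projecting each $f_a^*$ on the first $N^\circ=\lceil Kn^{\alpha/4}\rceil$ basis functions, and put $\theta_{ak}=\sqrt{n\nu}\langle f_a^\circ,\psi_k\rangle$. For a block $B=(k_{l-1},k_l]$, write
$$d_B=k_l-k_{l-1},\qquad x_B=(k_{l-1}-m)_+/K,\qquad S_{aB}=|\theta_{aB}|^2/d_B.$$
We omit the indices $a$ and $B$ inside sums over blocks.

**Lemma 1.** *Uniformly in $a$, for $N\ge K$,*

$$\sum_{k>N}\theta_{ak}^2\le CK(K/N)^{2p},\qquad\sum_Bd\log(1+S)\le CK,\qquad\sum_B\frac{dS}{1+S}\le K\{\mathsf P_p+o(1)\}.\tag{7}$$

*For each fixed $\rho>0$ there is $C_\rho>0$ such that*

$$|\theta_a|^2\le K\{\mathsf D_p(\rho)+o(1)\}+C_\rho\Big\{\sum_Bd\,\phi(1+S)-2\rho K\Big\}.\tag{8}$$

*Moreover, $n\|f^*-f^\circ\|^2\le C\Delta n^{-\alpha/4}$ and $\|f^*-f^\circ\|_\infty\le n^{-\alpha+o(1)}$.*

*Proof.* Proposition 1(ii) gives the first bound in (7), the bound on $\|f^*-f^\circ\|$, and $\sum_Bd\,x_B^{2p}S\le K$.

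If $k_{l-1}\ge2m$, then $x_B\ge k/(4K)$ for all $k\in B$. By (6), these blocks contribute at most $CK$ to $\sum d\log(1+S)$. The remaining blocks contain at most $4m$ indices and have $S\le Cn$. This proves the second bound.

For continuous compactly supported $F$ on $[0,\infty)$, we have $K^{-1}\sum_Bd_BF(x_B)\to\int F$. Summing (3) and (4) at the points $x_B$, and using (5), gives the third bound and (8).

Finally, apply Proposition 1 to dyadic ranges of indices beyond $N^\circ$. Since $p>1/2$,
$$\|f^*-f^\circ\|_\infty\le n^{o(1)}s(N^\circ)^{1/2-p}\le n^{o(1)}sK/\sqrt n.\qquad∎$$

For $\mathbf N=(N_1,\dots,N_b)$, let $V_{\mathbf N}$ be the span of the functions $\psi_k(z_a)$ with $k\le N_a$, and define
$$\operatorname{size}(\mathbf N)=\sum_{a:N_a>0}(N_a+\log b),\qquad\mathcal U_y=\bigcup_{\operatorname{size}(\mathbf N)\le y}V_{\mathbf N}.$$
Since $\sum_{\mathbf N}e^{-\operatorname{size}(\mathbf N)}\le(1+1/b)^b\le e$, the set $\mathcal U_y$ is a union of at most $e^{y+1}$ spaces, each of dimension at most $y$. Also $\mathcal U_y+\mathcal U_{y'}\subset\mathcal U_{y+y'}$, and $f^\circ\in\mathcal U_{\bar x/2}$ for large $n$. By Proposition 1(i),

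$$\|g\|_\infty\le n^{o(1)}\sqrt y\,\|g\|\qquad(g\in\mathcal U_y).\tag{9}$$

Let $Y_i(t)=1\{T_i\ge t\}$ and $\Lambda_0(t)=\int_0^t\lambda_0$. The counting process martingales are
$$M_i(t)=\delta_i1\{T_i\le t\}-\Lambda_0(t\wedge T_i)e^{f^*(Z_i)}.$$
Let $\bar g(t)$ and $\hat v_t(g)$ be the mean and variance of the values $g(Z_i)$ under weights proportional to $Y_i(t)e^{f^*(Z_i)}$. The function $\ell_n(f)=\log\{L_n(f)/L_n(f^*)\}$ is concave. Its score and negative Hessian at $f^*$ are
$$U(g)=\sum_i\int_0^\tau\{g(Z_i)-\bar g(t)\}\,dM_i(t),\qquad H(g)=\sum_i\delta_i\hat v_{T_i}(g).$$

We use three facts, valid for bounded deterministic $f$ and $g$:

$$Ee^{\ell_n(f)}=1,\qquad EU(g)^2=EH(g)\le Cn\|g\|^2,\tag{10}$$

$$\ell_n(f^*+g)=U(g)-\tfrac12e^{r}H(g)\quad\text{for some }|r|\le2\|g\|_\infty.\tag{11}$$

For the first, given the past and the time of the next failure, the failing subject is selected with the weights above. Each successive factor of $L_n(f)/L_n(f^*)$ therefore has conditional mean one. The second is the martingale isometry together with (A2). The third is Taylor's formula, since tilting by $g$ changes each normalized weight by a factor within $e^{\pm2\|g\|_\infty}$.

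The function $w_t(z)=\lambda_0(t)e^{f^*(z)}P(T\ge t\mid Z=z)$ is bounded away from zero and infinity for $t\le\tau$. By (A2),
$$I(g):=\int_0^\tau\min_cE\big[\{g(Z)-c\}^2w_t(Z)\big]\,dt\asymp\|g\|^2 .$$

**Lemma 2.** *There is $c_0>0$ such that whp, for all $g\in\mathcal U_{\bar x}$ with $n\|g\|^2\le\bar x$,*

$$\big|\ell_n(f^\circ+g)-U(g)+\tfrac n2I(g)\big|\le n^{-c_0}(\Delta+n\|g\|^2).\tag{12}$$

*For any deterministic $y\in[K,\bar x]$, whp,*

$$|U(g)|\le C\sqrt{ny}\,\|g\|\quad\text{for all }g\in\mathcal U_y.\tag{13}$$

*Proof.* Put $\varepsilon=n^{-\alpha/4}$. We first show that, whp,

$$H(g)=\{1+O(\varepsilon)\}\,nI(g)\quad\text{uniformly on }\mathcal U_{\bar x}.\tag{14}$$

The function $-\log P(C\ge t)+e^A\Lambda_0(t)$ is bounded, nondecreasing and left-continuous on $[0,\tau]$. Hence $(0,\tau]$ splits into $O(1/\varepsilon)$ intervals $(t_{j-1},t_j]$ with
$$P(T>t_{j-1}\mid Z)\le(1+\varepsilon)P(T\ge t_j\mid Z).$$

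Let $Y$ be either $1\{T>t_{j-1}\}$ or $1\{T\ge t_j\}$. Let $u\in V_{\mathbf N}+\mathbb R$, with $\operatorname{size}(\mathbf N)\le\bar x$, satisfy $E(Ye^{f^*}u^2)=1$. By (9) and (A2), $\sup u^2\le n^{o(1)}\bar x$. Bernstein's inequality shows that the empirical mean of $Ye^{f^*}u^2$ differs from one by more than $\varepsilon$ with probability at most
$$2\exp(-n^{1-o(1)}\varepsilon^2/\bar x)=2\exp(-\bar xn^{\alpha/2-o(1)}).$$
Take a union bound over $j$ and over $1/4$-nets of these unit spheres, which contain at most $e^{C\bar x}$ points in all. Whp, all the empirical quadratic forms are within a factor $1\pm2\varepsilon$ of their expectations.

By monotonicity of $Y_i(t)$, the same holds at every $t\in(0,\tau]$ with a factor $1+O(\varepsilon)$. Minimizing over the constant term gives $\hat v_t(g)=\{1+O(\varepsilon)\}v_t(g)$, where $v_t$ is the population analogue of $\hat v_t$.

Now $v_t(g)\asymp\|g\|^2$ varies by a factor $1+O(\varepsilon)$ on each interval, and $I(g)=E\{\delta v_T(g)\}$. The empirical failure frequencies of the intervals have total absolute error $O_P\{(n\varepsilon)^{-1/2}\}=o_P(\varepsilon)$. This proves (14).

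Let $u=f^\circ-f^*$. By (10) and Lemma 1, whp $H(u)\le\Delta n^{-\alpha/5}$ and $|U(u)|\le\sqrt\Delta\le\Delta K^{-1/2}$. For $g$ as in (12), we have $\|g+u\|_\infty\le n^{-\alpha/2+o(1)}$ and
$$|H(g+u)-H(g)|\le2\sqrt{H(g)H(u)}+H(u).$$
Thus (11) and (14) give (12).

For (13), take $1/2$-nets of the spheres $n\|g\|^2=y$ in the spaces forming $\mathcal U_y$. They contain at most $e^{3y}$ points. By (10) and Markov's inequality, whp $\ell_n(f^*+g)\le4y$ at all these points. Then (11) and (14) give $U(g)\le Cy$ on the nets, and (13) follows by linearity. ∎

### S.3 Proof of Theorem 1

We prove a version in which some components are held at their values under $f^\circ$, because Theorem 2 needs it. The proof follows the prior mass and remaining mass scheme of Ghosal et al. (2000), with concavity in place of tests.

For a deterministic $\mathcal J\subset\{1,\dots,b\}$, let $f_{\mathcal J}=\sum_{a\in\mathcal J}f_a$ and $g_{\mathcal J}=f_{\mathcal J}-f^\circ_{\mathcal J}$, and define
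$$\Pi^{\mathcal J}(df_{\mathcal J})\propto e^{\ell_n(f^\circ+g_{\mathcal J})}\pi_n(df_{\mathcal J}).$$
Priors and posteriors are understood to include the hyperparameters.

**Lemma 3.** *Suppose that $\max\{K,\ |\mathcal J\cap\mathcal A|(K+\log b),\ n^{-c_0}\Delta\}\le x\le\Delta$. There is a constant $C_0$ such that, whp,*

$$\int(1+\|g_{\mathcal J}\|)\,1\big\{\max(\operatorname{size}(\mathbf N_{\mathcal J}),\,n\|g_{\mathcal J}\|^2)>C_0x/\gamma\big\}\,d\Pi^{\mathcal J}\le e^{-x}.$$

*Proof.* Write $g=g_{\mathcal J}$. Let $N_0\le2K$ be the first block endpoint not smaller than $K$. Split $f^\circ_{\mathcal J}=f'+f''$, where $f'$ contains the indices $k\le N_0$. Then $f'\in\mathcal U_{2x}$ and $n\|f''\|^2\le Cx$, so $|U(f'')|\le x$ whp. Apply (13) to $f_{\mathcal J}-f'$. For each deterministic $y\in[x,\bar x/3]$, whp,

$$|U(g)|\le C\sqrt y\,(\sqrt n\|g\|+\sqrt x)\quad\text{whenever }f_{\mathcal J}\in\mathcal U_y.\tag{15}$$

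*The normalizing constant.* Put $\vartheta_{ak}=\sqrt{n\nu}\beta_{ak}$ and $v_{aB}=n\nu\sigma_{aB}^2$. Consider the event that all inactive components in $\mathcal J$ have $N_a=0$, and that each active one has
$$N_a=N_0,\qquad1+S_{aB}\le v_{aB}\le2(1+S_{aB}),\qquad\max_{k\le N_0}|\vartheta_{ak}-\theta_{ak}|\le\tfrac12 .$$

The requirement on the inactive components has prior probability at least $1/2$. For large $n$ there are at most $\log^2n$ blocks below $n$. Hence the hyperparameters of an active component have probability at least $\exp\{-C(\log b+K+\log^3n)\}$. Given these, each block satisfies the last requirement with probability at least $\exp\{-Cd-\frac d2\log(1+S)\}$.

By (7), the event has prior probability at least $e^{-Cx}$, and $n\|g\|^2\le Cx$ on it. By (12) and (15) with $y=2x$, the normalizing constant is at least $e^{-Cx}$ whp.

*Large models.* Direct summation gives
$$\int e^{\gamma\operatorname{size}(\mathbf N)/2}d\pi_n\le\{1+e/(\gamma b)\}^b\le e^{e/\gamma},\qquad\int(1+\|g\|)^2d\pi_n\le n^2$$
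for large $n$. By (10) and the Cauchy–Schwarz inequality, the unnormalized integral over $\{\operatorname{size}>C_1x/\gamma\}$ has expectation at most $n\exp(e/\gamma-C_1x/4)$. For $C_1$ large, its normalized value is at most $e^{-2x}$ whp.

*Distant points.* Suppose that $\operatorname{size}\le C_1x/\gamma$ and $n\|g\|^2>C_0x/\gamma$. By (15), $|U(g)|\le C(C_1nx/\gamma)^{1/2}\|g\|$. Let $g_1$ be the positive multiple of $g$ with $n\|g_1\|^2=C_0x/\gamma$. For $C_0\ge C_1$ large enough, (12) gives
$$\ell_n(f^\circ+g_1)\le-cC_0x<-x\le\ell_n(f^\circ).$$
By concavity, $\ell_n(f^\circ+g)\le-cC_0x$. For $C_0$ large, these points also contribute at most $e^{-2x}$. ∎

Theorem 1 follows from Lemma 3 with $\mathcal J=\{1,\dots,b\}$ and $x=\Delta$, together with the bound on $\|f^*-f^\circ\|$ in Lemma 1. ∎

### S.4 Proof of Theorem 2

Now $Z$ is uniform, so (A2) holds. Call a quantity *negligible* if it is $O(s^{-c}\Delta)$ for some $c>0$. Multiplication by $1/\gamma$ preserves negligibility. Since $s\le\sqrt n$, both $n^{-c}\Delta$ and $s\log^3n$ are negligible.

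Let
$$\mathcal G=\{a\in\mathcal A:\sup|f_a^*|\le s^{-1/2}\},$$
and let $\mathcal J$ be its complement in $\{1,\dots,b\}$. Then $|\mathcal J\cap\mathcal A|\le A\sqrt s$. The next two lemmas show that the components in $\mathcal G$ behave like independent Gaussian sequence models.

**Lemma 4.** *For every additive $g$, $\ I(g)=I(g_{\mathcal J})+\nu\|g_{\mathcal G}\|^2+O(s^{-1/4})\|g\|^2$.*

*Proof.* Put $F=f^*_{\mathcal G}$, so that $\|F\|^2\le As^{-1/2}$. By independence of the covariates,
$$\int g^2F^2\le\sum_{a\in\mathcal G}\int g_a^2F_a^2+3\|g\|^2\|F\|^2\le Cs^{-1/2}\|g\|^2 .$$
It follows that $\int u^2|F|\le Cs^{-1/4}\int u^2$ whenever $u$ is an additive function plus a constant.

The weight $w_t(z)$ is a Lipschitz function of $f^*(z)$. Let $w_t'$ be the same function of $f^*_{\mathcal J}(z)$. Then
$$\int u^2w_t=\{1+O(s^{-1/4})\}\int u^2w_t'.$$
Since $w_t'$ does not depend on $z_{\mathcal G}$,
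$$\int(g-c)^2w_t'=\int(g_{\mathcal J}-c)^2w_t'+\|g_{\mathcal G}\|^2\int w_t' .$$
Minimize over $c$, integrate over $t$, and use $\nu=\int_0^\tau\!\int w_t$. ∎

For $a\in\mathcal G$ and $k\le\bar x$, let $\xi_{ak}=U\{\psi_k(z_a)\}/\sqrt{n\nu}$. Put $\zeta_{aB}=\langle\xi_{aB},\theta_{aB}\rangle/|\theta_{aB}|$, with $0/0=0$. Sums over $(a,B)$ below run over $a\in\mathcal G$ and blocks $B\subset[1,\bar x]$. There are at most $s\log^2n$ such pairs. Set $\bar\Delta=C_2\Delta/\gamma$ for a large constant $C_2\ge C_0$.

**Lemma 5.** *Whp, $\sum_{a,B}\zeta_{aB}^2\le s\log^3n$, and*
$$\sum_{a\in\mathcal G}\ \sum_{B\subset[1,N_a]}\big||\xi_{aB}|^2-d_B\big|$$
*is negligible uniformly over $\operatorname{size}(\mathbf N_{\mathcal G})\le\bar\Delta$.*

*Proof.* The first claim follows from (10) and Markov's inequality.

For the second, write $\xi=\xi'-\xi''$ according to
$$U(g)=\sum_ig(Z_i)M_i(\tau)-\sum_i\int_0^\tau\bar g\,dM_i .$$
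Whp at least $cn$ subjects are at risk at time $\tau$. We may therefore insert the predictable factor $1\{\sum_iY_i(t)\ge cn\}$ in the last integral. The second moment of the resulting term is at most
$$\frac Cn\int_0^\tau E\Big\{\sum_iY_i(t)e^{f^*(Z_i)}g(Z_i)\Big\}^2dt\le Cn\int_0^\tau\langle g,w_t\rangle^2dt+C\|g\|^2 .$$
Bessel's inequality gives $|\xi''|^2=O_P(1+s\bar x/n)=O_P(1)$.

Next, $E\{M_i(\tau)^2\mid Z_i\}=P(\delta_i=1\mid Z_i)$. For $a\in\mathcal G$, the conditional failure probability given the $a$th covariate is $\nu+O(s^{-1/2})$, by independence. Thus $\xi'_{aB}$ has covariance within $O(s^{-1/2})$ of the identity in operator norm.

For i.i.d. centered vectors $W_i$ with covariance $\Sigma$,

$$\operatorname{Var}\Big|n^{-1/2}\sum_iW_i\Big|^2\le2\operatorname{tr}\Sigma^2+E|W_1|^4/n.\tag{16}$$

Here $|W_1|^2\le n^{o(1)}\bar x\le n$ by Proposition 1(i), so $\operatorname{Var}|\xi'_{aB}|^2\le Cd_B$. Whp, therefore,
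$$\sum_{a,B}\big(|\xi'_{aB}|^2-E|\xi'_{aB}|^2\big)^2/d_B\le s\log^3n .$$
By the Cauchy–Schwarz inequality, the sum in the lemma, with $\xi'$ in place of $\xi$, is at most $Cs^{-1/2}\bar\Delta+(\bar\Delta s\log^3n)^{1/2}$. Restoring $\xi''$ adds $O_P(\bar\Delta^{1/2})$. ∎

From now on we fix data in the intersection of the events in Lemmas 2, 3 and 5. By passing to subsequences, we may assume that $\log b/K\to\rho\in[0,\infty]$.

**Step 1: a product approximation.** Write $g=f-f^\circ$, and let $\vartheta$ and $\theta$ now contain only the components in $\mathcal G$. Define $Q=\Pi^{\mathcal J}\otimes Q^{\mathcal G}$, where
$$Q^{\mathcal G}(df_{\mathcal G})\propto1\{\operatorname{size}(\mathbf N_{\mathcal G})\le\bar\Delta\}\exp\big\{\langle\xi,\vartheta-\theta\rangle-\tfrac12|\vartheta-\theta|^2\big\}\,\pi_n(df_{\mathcal G}).$$

Let $E_0$ be the event that $\operatorname{size}(\mathbf N_{\mathcal J})$, $\operatorname{size}(\mathbf N_{\mathcal G})$ and $n\|g\|^2$ are all at most $\bar\Delta$. Lemma 3, applied to all components, gives

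$$\int_{E_0^c}(1+\|g\|)\,\pi_n(df\mid\mathcal D_n)\le e^{-\Delta}.\tag{17}$$

Apply (12) to both $g$ and $g_{\mathcal J}$, and use Lemma 4. On $E_0$, the unnormalized log densities of the posterior and of $Q$ differ by at most a negligible number $\varepsilon_n\Delta$. Hence, for every event $E$,

$$\pi_n(E\cap E_0\mid\mathcal D_n)\le e^{2\varepsilon_n\Delta}\,Q(E)/Q(E_0).\tag{18}$$

**Step 2: the hyperparameters.** Let $\mathsf h$ collect the $N_a$ and $v_{aB}$ for $a\in\mathcal G$. Put $\kappa_{aB}=1/(1+v_{aB})$, with $\kappa_{aB}=1$ for blocks beyond $N_a$. Gaussian integration shows that one block contributes
$$\kappa|\theta|^2+2\kappa\langle\xi,\theta\rangle-(1-\kappa)|\xi|^2-d\log\kappa$$
to minus twice the log marginal likelihood. If we drop the cross term and replace $|\xi|^2$ by $d$, this becomes

$$d\{\kappa S+\phi(\kappa)\}=d\,\phi\{\kappa(1+S)\}+d\log(1+S).\tag{19}$$

Accordingly, define
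$$\mathcal E_a=\sum_Bd\,\phi\{\kappa(1+S)\},\qquad\mathcal C_a=\mathcal E_a+1\{N_a>0\}\{2(1+\gamma)\log b+2\gamma N_a\},\qquad\mathcal C=\sum_{a\in\mathcal G}\mathcal C_a .$$

By (19) and (7), $\sum_{a,B}\kappa|\theta|^2\le\mathcal C+C\Delta$. By Lemma 5, the absolute values of the cross terms therefore sum to at most $C\{s\log^3n\,(\Delta+\mathcal C)\}^{1/2}$. The prior factors omitted from $\mathcal C$ contribute $O(s\log^3n)$. Consequently, on the support of $Q$,

$$-2\log Q(\mathsf h)=\text{const}+\mathcal C+O(s^{-c})(\Delta+\mathcal C).\tag{20}$$

Let $\mathcal C_a^{\min}$ be the minimum of $\mathcal C_a$ over the hyperparameters of component $a$. The grid for $v_{aB}$ has mesh at most $n^{-2}$ and its range covers $S_{aB}$. Choosing the grid points nearest to $S_{aB}$ thus makes the blocks below $N_a$ contribute at most $1$ to $\mathcal E_a$. Taking $N_a\asymp K\gamma^{-1/2}$ and using (7) gives

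$$\mathcal C_a^{\min}\le2(1+\gamma)\log b+C\sqrt\gamma\,K.\tag{21}$$

In particular, the componentwise minimizers have total size at most $\bar\Delta$ if $C_2$ is large.

Put $r_a=\mathcal C_a-\mathcal C_a^{\min}\ge0$ and $x=s^{-c_1}\Delta$. Choose $c_1>0$ so small that Lemma 3 applies to $\mathcal J$ and $x$, and that $\varepsilon_n\Delta$, $s\log^3n$ and the term $s^{-c}\Delta$ in (20) are all $o(x)$. There are at most $\exp(Cs\log^3n)$ values of $\mathsf h$. Comparing each with the minimizer in (20) yields

$$Q\Big(\sum_{a\in\mathcal G}r_a>x\Big)\le e^{-x/4}.\tag{22}$$

**Step 3: each component pays only one cost.** Fix $\mathsf h$ with $\sum r_a\le x$, so that $\mathcal C\le C\Delta$. Given $\mathsf h$, the blocks are independent under $Q$, with
$$\vartheta_{aB}\sim N\big(\mu_{aB},(1-\kappa_{aB})\mathrm{Id}\big),\qquad\mu_{aB}=(1-\kappa_{aB})(\theta_{aB}+\xi_{aB}).$$
Define
$$\mathsf L_a=\sum_Bd\{\kappa^2S+(1-\kappa)^2\},\qquad\mathsf V_a=\sum_Bd(1-\kappa).$$
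The total conditional variance is $\sum_a\mathsf V_a$. The estimates leading to (20) also give $|\mu-\theta|^2=\sum_a\mathsf L_a+o(\Delta)$.

*Included components.* Suppose $N_a>0$, and put $\kappa^*=1/(1+S)$. The inequality $\phi(r)\ge(r-1)^2/\{2\max(r,1)\}$, applied at $r=\kappa/\kappa^*$, gives

$$\kappa^2S+(1-\kappa)^2-\frac S{1+S}=(1+S)(\kappa-\kappa^*)^2\le2\phi\{\kappa(1+S)\}.\tag{23}$$

By (21), $\mathcal E_a\le r_a+C\sqrt\gamma K$. With (7), this yields
$$\mathsf L_a\le K\mathsf P_p+o(K)+2r_a.$$

Optimizing the variances while keeping $N_a$ fixed shows that the blocks below $N_a$ contribute at most $r_a+1$ to $\mathcal E_a$. By (23), (7) and the Cauchy–Schwarz inequality,
$$\mathsf V_a\le K\mathsf P_p+o(K)+\{2N_a(r_a+1)\}^{1/2}.$$
The square roots sum over $a$ to at most $\{2\bar\Delta(x+s)\}^{1/2}=o(\Delta)$.

*Excluded components.* Suppose $N_a=0$. Then $\mathsf V_a=0$ and $\mathsf L_a=|\theta_a|^2$, and (21) gives
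$$\sum_Bd\,\phi(1+S)=\mathcal C_a\le2\log b+o(K+\log b)+r_a .$$
If $\rho<\infty$, apply (8) at $\max(\rho,\rho_p)$. If $\rho=\infty$, use $|\theta_a|^2\le\sum_Bd\,\phi(1+S)+CK$, which follows from (7). In both cases,
$$\mathsf L_a\le K\max\{\mathsf P_p,\mathsf D_p(\log b/K)\}+o(K+\log b)+O(r_a).$$

Summing over the at most $s$ components in $\mathcal G$, we obtain

$$|\mu-\theta|^2\le n\nu\epsilon_n^2+o(\Delta),\qquad|\mu-\theta|^2+\sum_a\mathsf V_a\le n\nu\tilde\epsilon_n^2+o(\Delta).\tag{24}$$

**Step 4: conclusion.** Given $\mathsf h$, the norm $|\vartheta-\theta|$ is a $1$-Lipschitz function of a standard Gaussian vector. It therefore exceeds $(|\mu-\theta|^2+\sum\mathsf V_a)^{1/2}+\sqrt x$ with probability at most $e^{-x/2}$. By Lemma 3, outside a set of $Q$-probability $e^{-x}$, both $\operatorname{size}(\mathbf N_{\mathcal J})$ and $n\|g_{\mathcal J}\|^2$ are at most $C_0x/\gamma=o(\Delta)$.

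Since $n\nu\|g\|^2=|\vartheta-\theta|^2+n\nu\|g_{\mathcal J}\|^2$, (22) and (24) give
$$Q\{\|g\|>(1+\eta/2)\tilde\epsilon_n\}\le3e^{-x/4},\qquad Q(E_0)\to1.$$
Now (17), (18) and $\|f^*-f^\circ\|=o(\epsilon_n)$ prove the statement about the posterior.

For the mean, choose a unit vector $u$ with $\langle\hat f_n-f^\circ,u\rangle=\|\hat f_n-f^\circ\|$. It is fixed given the data. Under $Q$ and given $\mathsf h$, the variable $\sqrt{n\nu}\langle g_{\mathcal G},u\rangle$ is Gaussian, with mean at most $|\mu-\theta|$ and variance at most one. The same argument gives
$$Q\{\langle g,u\rangle>(1+\eta/2)\epsilon_n\}\le3e^{-x/4}.$$
Use (17) and (18), and note that $\|g\|\le1$ on $E_0$. Then
$$\|\hat f_n-f^\circ\|=\int\langle g,u\rangle\,\pi_n(df\mid\mathcal D_n)\le(1+\eta/2)\epsilon_n+e^{-x/5}+e^{-\Delta}.$$
The last two terms are $o(\epsilon_n)$ because $x\ge K$. ∎

### S.5 Proof of Theorem 3

Compute $\nu$, $K$, $\Delta$ and $\epsilon_n$ at $f^*=0$. It suffices to treat subsequences along which $\log b/K\to\rho\in[0,\infty]$. We allow the estimator to know $\lambda_0$, $G$ and the covariate law.

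**Reduction to a Bayes risk.** For each small $\varepsilon>0$, we construct a random link $f$ with three properties:

1. $f\in\mathcal F_n$ whp;
2. $\|f\|\le C_\varepsilon\epsilon_n$ and $\|f\|_\infty\le C_\varepsilon\Delta/\sqrt n$ surely;
3. every estimator has $E\|\hat f-f\|^2\ge(1-\varepsilon)\epsilon_n^2$ for large $n$.

By property 2, $P_f(\delta=1\mid Z)=\nu+o(1)$ uniformly, and hence $\epsilon_n(f)/\epsilon_n\to1$. Projecting $\hat f$ on the ball of radius $C_\varepsilon\epsilon_n$ does not increase its loss, and bounds the squared loss by $4C_\varepsilon^2\epsilon_n^2$. Property 3 then implies
$$P\{\|\hat f-f\|^2>(1-2\varepsilon)\epsilon_n^2\}\ge\varepsilon/(4C_\varepsilon^2).$$
With property 1 and $\varepsilon$ small, this proves the theorem.

**The random link.** For distinct indices $a_1,\dots,a_s$, take
$$f(z)=\sum_{j=1}^sF_j(z_{a_j}),\qquad F_j=(n\nu)^{-1/2}\sum_k\theta_{jk}e_k .$$

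When $\rho<\infty$, let $S$ be a bounded, continuous, compactly supported profile with $\int x^{2p}S<1$. Put $S_k=S(k/K)$ and $\theta_{jk}=\sqrt{S_k}\,\zeta_{jk}$. The $\zeta_{jk}$ are i.i.d. with density proportional to $e^{-u^2/2}\cos^2(u/L)$ on $|u|\le\pi L/2$. As $L\to\infty$, their variance, their Fisher information $\mathcal I_L$, and the supremum of their density relative to $N(0,1)$ all tend to one. We fix $L$ large.

By Hoeffding's inequality, each $F_j$ violates the Sobolev constraint with probability at most $e^{-cK}$. Also $\|F_j\|^2\le CK/n$ and $\sup|F_j|\le CK/\sqrt n$. Properties 1 and 2 follow.

**Case $\rho\le\rho_p$, or a known active set.** Take $a_j=j$ and the coefficients just defined; this construction does not involve $b$. We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a scalar parameter in a regular model has Fisher information at most $\mathcal I_1$. Suppose also that its prior density is absolutely continuous, vanishes at the ends of its compact support, and has Fisher information $\mathcal I_0$. Then the quadratic Bayes risk is at least $1/(\mathcal I_0+\mathcal I_1)$.

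Given the other coefficients, the information for $\theta_{jk}$ is $\nu^{-1}E\{\delta\,e_k(Z_{1j})^2\}=1+o(1)$. Hence
$$E\|\hat f-f\|^2\ge\frac{sK}{n\nu}\Big\{\int\frac S{S+\mathcal I_L}-o(1)\Big\}.$$
Truncate and slightly shrink the maximizer in Proposition 2(i), and take $L$ large. The integral is then arbitrarily close to $\mathsf P_p$.

**Case $\rho_p<\rho<\infty$.** Let $S$ be $1-\varepsilon/2$ times the maximizer for $\mathsf D_p(\rho)$. By convexity, $\int\phi(1+S)\le(2-\varepsilon)\rho$. As in lower bounds for sparse vectors (see Su and Candès, 2016), form $s$ disjoint groups of $b'=\lfloor b/s\rfloor$ covariates, and draw $a_j$ uniformly from group $j$.

Fix $j$, and reveal the locations and coefficients in all other groups. This can only lower the risk in group $j$. For $a$ in that group, let $\mathsf B_a$ be the full likelihood Bayes factor of "$a_j=a$" against "$F_j=0$". We claim that, whp,

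$$\log\mathsf B_{a_j}\le(1-\varepsilon/4)\log b.\tag{25}$$

Consider the full log likelihood as a function of the coefficient vector $\vartheta$ at the true location $a=a_j$. This vector has dimension $O(K)$. At the true value $\theta=\theta_j$, the score and negative Hessian are
$$\xi_k=(n\nu)^{-1/2}\sum_ie_k(Z_{ia})M_i(\tau),\qquad(n\nu)^{-1}\sum_i\Lambda_0(T_i)e^{f(Z_i)}e_k(Z_{ia})e_l(Z_{ia}).$$
The covariance of the score and the mean of this matrix both equal the identity up to $o(1)$ in operator norm. The matrix deviates from its mean by $O_P(K/\sqrt n)=o_P(1)$ in Frobenius norm.

All the links involved tend to zero uniformly, so the Hessian changes by a factor $1+o(1)$ over the support of the prior. Expanding at $\theta$, the log likelihood ratio of $\vartheta$ against $0$ is
$$\langle\theta+\xi,\vartheta\rangle-\tfrac12|\vartheta|^2+o_P(K),$$
uniformly on that support. Bound the prior density by a multiple of the Gaussian density and integrate. This gives
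$$\log\mathsf B_{a_j}\le\frac12\sum_k\Big\{\frac{S_k}{1+S_k}(\theta_k+\xi_k)^2-\log(1+S_k)\Big\}+\varepsilon_LK+o_P(K),$$
where $\varepsilon_L\to0$ as $L\to\infty$.

By independence of the $\theta_k$ and by (16), the weighted sums of $\theta_k^2$, $\theta_k\xi_k$ and $\xi_k^2$ are within $O_P(\sqrt K)$ of their means, the last two conditionally on $\theta$. After enlarging $\varepsilon_L$, the right side is thus at most
$$\frac K2\int\phi(1+S)+\varepsilon_LK+o_P(K).$$
This proves (25) for $L$ large.

The average $\bar{\mathsf B}=\sum_a\mathsf B_a/b'$ is the density of the conditional law of the data with respect to their law when $F_j=0$. Therefore $P(\bar{\mathsf B}\le1/n)\le1/n$. The posterior probability of location $a$ is $q_a=\mathsf B_a/(b'\bar{\mathsf B})$. By (25), whp,
$$q_{a_j}\le2ns\,b^{-\varepsilon/4}\to0,$$
because $\log b\ge cK$. It follows that $E\sum_aq_a^2=Eq_{a_j}\to0$.

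Components at different locations are orthogonal in $\|\cdot\|$. So the posterior mean of $F_j(z_{a_j})$ has squared norm at most $C\{\Delta/(sn)\}\sum_aq_a^2$. The Bayes risk in group $j$ is therefore $E\|F_j\|^2-o\{\Delta/(sn)\}$. All the estimates are uniform in $j$ and in the revealed values. Summing over groups gives
$$E\|\hat f-f\|^2\ge\frac{sK}{n\nu}\big\{(1-\varepsilon/2)\,\mathsf D_p(\rho)\operatorname{Var}\zeta_{11}-o(1)\big\},$$
which is property 3 for $L$ large.

**Case $\rho=\infty$.** Use the same groups, with the single deterministic coefficient $\theta_{j1}=\{(2-\varepsilon)\log b\}^{1/2}$. Properties 1 and 2 follow from (A4). The expansion above is now one-dimensional, and gives
$$\log\mathsf B_{a_j}=\{1+o_P(1)\}\,\theta_{j1}^2/2.$$
Thus (25) holds again. The rest of the argument is unchanged and gives a Bayes risk of at least $\{2-\varepsilon-o(1)\}\,s\log b/(n\nu)$. By Proposition 2(ii), this is property 3. ∎
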